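# U-STATISTIC PROCESSES OVER LOWER LAYERS: AN EXACT LIMIT FOR THE REMAINDER

Claude

*Autonomous unpublished manuscript*

For i.i.d. data and a square integrable kernel $h$, the degenerate part $R_n(A)$ of $\sum_{i\ne j}h(X_i,X_j)1_A(X_i,X_j)$ is of order $n$, uniformly over quadrants $A$. We let $A$ be an arbitrary union of quadrants. For uniformly distributed data and continuous $h$ on $[0,1]^2$ we prove that, with probability 1,

$$\frac{\sup_A|R_n(A)|}{n(\ln n)^{3/4}}\to\kappa\,\sup_f\int_0^1|h(x,f(x))|\,|f'(x)|^{1/2}\,dx,$$

where $f$ runs through the nonincreasing polygons. The universal constant $\kappa$ is expressed through the Otto–Palmieri–Wagner constant for curves in a Brownian potential. Square integrable product weights and two independent samples of equal size are also covered. The proof combines a recursion over scales with a Gaussian comparison.

*Key words and phrases.* U-statistic processes, lower layers, Hájek projection, Gaussian chaos, strong law.

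## 1. Introduction and main results

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. pairs with marginal distribution functions $F$ and $G$, and let $h\in\mathcal L_2(F\otimes G)$. We speak of the *one-sample case* if $Y_i=X_i$, and of the *two-sample case* if $X_i$ and $Y_i$ are independent. For a Borel set $A\subset\mathbb R^2$ put $h_A=h1_A$ and

$$k_A(x,y)=h_A(x,y)-\int h_A(x,t)\,G(dt)-\int h_A(s,y)\,F(ds)+\iint h_A\,dF\,dG.$$

Subtracting from $\sum_{i\neq j}h_A(X_i,Y_j)$ its Hájek projection leaves

$$R_n(A)=\sum_{1\le i\ne j\le n}k_A(X_i,Y_j).$$

Stute (1994) used two-parameter martingales to bound the $p$th norm of $\sup|R_n(A)|$ over the quadrants $A=(-\infty,u]\times(-\infty,v]$ by $C_pn\|h\|_p$, for $p\ge2$. See Bladt and Henningsen (2026) for a recent extension to local estimators.

A quadrant trims the pairs $(X_i,Y_j)$ along a monotone curve with a single corner. The kernels in Stute's examples on censoring and ranks are cut off along other monotone curves, such as $x=y$. This suggests admitting all monotone trimming curves at once. Call $A$ a *lower layer* if it is a union of quadrants, and set

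$$S_n=S_n(h)=\sup\{|R_n(A)|:\ A\text{ a Borel lower layer}\}.$$

Since $R_n$ is a finite signed measure, finite unions of quadrants with rational corners give the same supremum. How large is $S_n$, and which feature of $h$ determines its size?

The entropy bounds of Nolan and Pollard (1987) and Arcones and Giné (1993) do not answer this. They involve the integral of the $\mathcal L_2$ entropy, and for lower layers that entropy is of order $\varepsilon^{-2}$. For the ordinary empirical process of independent points in the square, the supremum over lower layers has order $(\ln n)^{3/4}$; see Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988). Here, however, the $n^2$ points $(X_i,Y_j)$ are built from at most $2n$ variables, and $R_n/n$ is not asymptotically Gaussian. We know of no published result giving the asymptotic size of $S_n$.

Our answer involves a constant found by Otto, Palmieri and Wagner (2025), following work of Ding and Wirth (2023); see also Otto and Palmieri (2026). Let $L\ge2$ be a power of 2, and let $W_1,\dots,W_{L-1}$ be independent two-sided Brownian motions. For real $g_0,\dots,g_L$ with $g_0=g_L=0$ put

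$$W(g)=\sum_{r=1}^{L-1}W_r(g_r),\qquad D(g)=\frac12\sum_{r=1}^L(g_r-g_{r-1})^2.$$

We use their Theorem 2, Corollary 1 and Proposition 3 in the following form.

**(O1)** For some $\alpha\in(0,\infty)$, $\max_g[W(g)-D(g)]/(L\ln L)\to\alpha$ in mean.

**(O2)** $\mathbb E\sup\{W(g):D(g)\le L\}\le CL(\ln L)^{3/4}$.

**(O3)** The maximizer $g^*$ in (O1) satisfies $\mathbb E\exp\{(g^*_r-g^*_{r-1})^2/(C(\ln L)^{8/3})\}\le e$ for all $r$.

Define

$$\kappa=\sqrt2\,(4\alpha/3)^{3/4},\qquad \mathcal J(h)=\sup_f\int_0^1|h(x,f(x))|\,|f'(x)|^{1/2}\,dx,$$

where $f:[0,1]\to[0,1]$ is continuous, piecewise linear and nonincreasing. A functional of this type governs longest monotone subsequences [Deuschel and Zeitouni (1995)].

Our main result is stated for uniform marginals. The quantile transformation reduces continuous $F$ and $G$ to this case.

**THEOREM 1.1.** *Consider the one-sample or the two-sample case, with $F$ and $G$ uniform on $[0,1]$. Let $h(x,y)=a(x)b(y)h_0(x,y)$, where $a,b\in\mathcal L_2[0,1]$ and $h_0$ is continuous on $[0,1]^2$. Then, with probability 1 and in quadratic mean,*

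$$\frac{S_n}{n(\ln n)^{3/4}}\to\kappa\,\mathcal J(h).$$

By Fubini, $\mathcal J(h)>0$ unless $h=0$ almost everywhere. So the order $n$ valid for quadrants fails for every nonzero kernel of this form.

The next two results hold for arbitrary $F$ and $G$ and arbitrary dependence between $X_i$ and $Y_i$. They require no smoothness of $h$.

**THEOREM 1.2.** *If $|h(x,y)|\le a(x)b(y)$ with $a\in\mathcal L_2(F)$ and $b\in\mathcal L_2(G)$, then for $n\ge2$ and a universal $C$,*

$$\mathbb ES_n\le C\|a\|_2\|b\|_2\,n(\ln n)^{3/4}.$$

**THEOREM 1.3.** *If $h\in\mathcal L_p(F\otimes G)$ with $2\le p<\infty$, then*

$$\|S_n-\mathbb ES_n\|_p\le C_p\,n\|h\|_p.$$

Thus Stute's inequality does extend to lower layers once the supremum is centered.

REMARK. In Theorem 1.2 the factor $\|a\|_2\|b\|_2$ cannot be replaced by $\|h\|_p$ for any finite $p$. Indeed, $h(x,y)=(1-|x+y-1|/\varepsilon)^+$ has $\mathcal J(h)\ge1$, while $\|h\|_p\to0$ as $\varepsilon\to0$. Also, Theorem 1.1 is unchanged if the terms $i=j$ are included in $R_n$, since they contribute $O(n)$ uniformly in $A$.

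EXAMPLE 1.1 (Trimmed product kernels). Cauchy–Schwarz gives

$$\mathcal J(abh_0)\le\|a\|_2\|b\|_2\|h_0\|_\infty.\tag{1.1}$$

If $h_0=1$ and $a,b$ are positive step functions, equality is attained when $b^2(f)|f'|$ is proportional to $a^2$. By approximation, $\mathcal J(ab)=\|a\|_2\|b\|_2$ in general. For one sample with continuous $F$ and finite variance, the kernel $h(x,y)=xy$ therefore has the limit $\kappa\,\mathbb EX_1^2$.

EXAMPLE 1.2 (Two samples). Let $F$ and $G$ be continuous. Consider the Mann–Whitney statistic $n^{-2}\sum_{i,j}1\{Y_j\le f(X_i)\}$ after a nondecreasing recalibration $f$ of the first sample. Reflect the $X$'s and take $h=1$. The largest error of the Hájek approximation, over all $f$, is then almost surely asymptotic to $\kappa n^{-1}(\ln n)^{3/4}$.

EXAMPLE 1.3 (Iterated integrals). Let $B'$ and $B$ be independent Brownian motions. Maximize the Riemann sum for $\int_0^1B(f(x))\,dB'(x)$ on $n=2^N$ equal intervals over all nondecreasing $f:[0,1]\to[0,1]$. By Lemma 2.9, the maximum is asymptotic in probability to $\kappa(\ln n)^{3/4}$.

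The value of $\kappa$ arises as follows. Suppose the fine scales of the boundary contribute $\Lambda$ times the square root of the area of any box which it crosses. Then the coarse scales face the penalty $\Lambda(1-\int|f'|^{1/2})$, which is nearly quadratic. On nearly straight curves the chaos can be compared with $W$, and (O1) leads to $d\Lambda/d\ln n=\alpha(\Lambda/4)^{-1/3}$. Lemmas 2.5–2.9 make this precise.

## 2. Proofs

The letters $c,C$ denote positive universal constants, and $\xi_i,\xi_j'$ are independent standard normal variables. Two Gaussian facts will be used [see Adler and Taylor (2007), Chapter 2].

*Concentration.* A functional with Lipschitz constant $\sigma$ deviates from its mean by more than $t\sigma$ with probability at most $2e^{-t^2/2}$. For Brownian motion the relevant norm of a shift $g$ is $\|g'\|_2$.

*Sudakov–Fernique.* Of two finite Gaussian families with equal means, the one whose increments all have larger variance has the larger expected maximum.

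We begin with arrays. Let $n=2^N$, $N\ge1$, and identify $(i,j)\in\{1,\dots,n\}^2$ with the unit cell having upper right corner $(i,j)$. A lower layer $A$ of cells is bounded by a lattice path $x+y=g(x-y)$. Here $g$ is 1-Lipschitz and linear between integers, and $g(t)=n$ for $|t|\ge n$. Put

$$\rho(x,y)=x+y-g(x-y).$$

Then $\rho$ is nondecreasing in each variable, and $\rho(x+t,y+t)=\rho(x,y)+2t$. A cell belongs to $A$ exactly when $\rho<0$ at its center. A *$k$-square* is a dyadic square of side $2^k$.

The first lemma uses adaptive approximation as in Birman and Solomyak (1967), and a square function estimate of the kind due to Jones (1990).

**LEMMA 2.1.** *To each $A$ one can assign sets $A=A_0,A_1,\dots,A_{N+1}=\emptyset$, with $A_k$ a union of $k$-squares, such that:*

(a) *$|\rho|\le3\cdot2^k$ at the centers of the cells of $A_k\triangle A$.*

(b) *There are functions $\ell_k\ge0$ on the possible values of $A_k$ with $\sum_{A'}e^{-\ell_k(A')}\le1$ and $\sum_k2^k\ell_k(A_k)\le Cn\sqrt N$ for all $A$.*

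PROOF. For a dyadic subinterval $I$ of $[-n,n]$, let $e(I)$ be the largest deviation of $g$ from its chord over $I$, and $d(I)$ the deviation at the midpoint. Both vanish if $|I|\le1$. Put $\sigma_l^2=2^{-l}\sum_{|I|=2^l}d(I)^2$. Orthogonality of the Haar functions gives $4\sum_l\sigma_l^2\le\int_{-n}^n g'^2\le2n$.

Now $e(I)\le\sum_l\max\{|d(J)|:J\subset I,\ |J|=2^l\}$. By Cauchy–Schwarz,

$$\sum_Ie(I)\le\sum_{1\le l\le r\le N+1}(2n)^{1/2}2^{(l-r)/2}\sigma_l\le Cn\sqrt N.\tag{2.1}$$

Let $1\le k\le N$ and $s=2^k$. Starting from $[-n,n]$, halve intervals as long as $e(I)>s$. Interpolate the values $s\lfloor g/s\rfloor$ at the division points linearly. The resulting $g_k$ satisfies $|g_k-g|\le2s$. Let $A_k$ consist of the $k$-squares whose centers satisfy $x+y<g_k(x-y)$. On a $k$-square, $\rho$ differs by at most $s$ from its central value. This gives (a).

To encode $g_k$, run through the tree of intervals and record whether each is halved. If it is, also record $\lfloor g/s\rfloor$ at the midpoint minus the integer part of the mean of the two endpoint values. This integer has modulus at most $3e(I)/s$. We obtain a prefix-free binary code of length at most

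$$C+C\sum_{I:\,e(I)>s}\ln(2e(I)/s).$$

Let $\ell_k(A')$ be the length of the shortest code word producing $A'$, and put $\ell_0=2n$, $\ell_{N+1}=0$. Kraft's inequality and $\binom{2n}{n}\le e^{2n}$ give the first part of (b). The second follows from (2.1), because $\sum_{2^k<t}2^k\ln(2t/2^k)\le Ct$. □

Let $|h_{ij}|\le1$ and $V_i(J)=|J|^{-1}(\sum_{j\in J}h_{ij}\xi_j')^2$.

**LEMMA 2.2.** *There are variables $\Gamma_i$ with $\mathbb E\Gamma_i\le CN$ such that, for all $y\in\{0,\dots,n\}$ and all dyadic blocks $J_k$ of length $2^k$, $0\le k\le N$,*

$$\sum_kV_i(J_k)\le\Gamma_i+24\sum_k2^{-k}\operatorname{dist}(y,J_k).$$

PROOF. For fixed blocks, the $V_i(J_k)$ are squares of centered Gaussian variables with covariances bounded by $2^{-|k-l|/2}$. Their covariance matrix has norm at most 6. Hence $\mathbb E\exp(\sum_kV_i(J_k)/24)\le2^{(N+1)/2}$. Put

$$\Gamma_i=24\ln\sum_{y,J_0,\dots,J_N}\exp\sum_k\big[V_i(J_k)/24-2^{-k}\operatorname{dist}(y,J_k)\big].$$

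The asserted inequality is then immediate, and Jensen gives $\mathbb E\Gamma_i\le24\ln((n+1)C^{N+1})$. □

**LEMMA 2.3.** *For any $n\ge2$, if $|h_{ij}|\le a_ib_j$ for $1\le i,j\le n$, then*

$$\mathbb E\max_A\Big|\sum_{(i,j)\in A}h_{ij}\xi_i\xi_j'\Big|\le C\Big(\sum a_i^2\sum b_j^2\Big)^{1/2}(\ln n)^{3/4}.$$

PROOF. Normalize so that $\sum a_i^2=\sum b_j^2=n$. Write $\xi_i$ as a normalized sum of $\lceil a_i^2\rceil$ standard normal variables, and treat $\xi'_j$ likewise. This yields an array of side at most $2n$, with entries bounded by 1 and with more lower layers. After padding with zeros we may thus assume $n=2^N$ and $|h_{ij}|\le1$. By symmetry the absolute value may be dropped.

Fix $k\le N$ and put $s=2^k$, $D_k=A_k\triangle A_{k+1}$. On the cell centers of $D_k$ we have $|\rho|\le6s$. Hence the centers of its $k$-squares fall into eight classes of the form $t\le\rho<t+2s$.

Let $(x,y)$ belong to such a class. If $\rho(x,y+s)\ge t+2s$, then $y$ is determined by $x$. Otherwise $\rho(x,y+s)<t+2s\le\rho(x+s,y+s)$, and $x$ is determined by $y$. So $D_k$ splits into a part $D_k'$ with at most eight squares over each $x$, and a part $D_k''$ with at most eight squares at each height $y$. Fix one such splitting for each pair $(A_k,A_{k+1})$ that occurs.

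The sum over $A$ equals $\sum_k(Z_k'+Z_k'')$, where

$$Z_k'=\sum_{(i,j)\in D_k'}(1_{A_k}-1_{A_{k+1}})(i,j)\,h_{ij}\xi_i\xi_j'$$

and $Z_k''$ is defined similarly. It suffices to treat $Z_k'$, since $Z''_k$ is obtained by exchanging the coordinates. Given $\xi'$, the variable $Z_k'$ is centered normal with variance

$$v_k^2\le64s\sum_i\max_JV_i(J).$$

The maximum is over the dyadic blocks $J$ of length $s$ with $\{i\}\times J\subset D_k$, and is zero if there are none.

Let $f(i)$ be the height of $A$ over $i$, with $f=n$ for $i\le0$ and $f=0$ for $i>n$. If $(i,j)\in D_k$, diagonal shifts by $\pm4s$ show that $f(i+4s)-4s<j\le f(i-4s)+4s$. Hence

$$\operatorname{dist}(f(i),J)\le f(i-4s)-f(i+4s)+4s.$$

The right-hand sides sum over $i$ to at most $12sn$. Apply Lemma 2.2 with $y=f(i)$, taking the block nearest to $f(i)$ where no $J$ is available. We get, for all $A$ simultaneously,

$$\sum_k2^{-k}v_k^2\le64\sum_i\Gamma_i+CnN.$$

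For $\theta>0$ put $\lambda_k=\theta2^{-k}$ and

$$\Theta_k=\ln\sum\exp\big\{\lambda_kZ_k'-\lambda_k^2v_k^2/2-\ell_k(A_k)-\ell_{k+1}(A_{k+1})\big\}.$$

The sum is over the distinct pairs $(A_k,A_{k+1})$. By Jensen and Lemma 2.1(b), $\mathbb E\Theta_k\le0$. Moreover,

$$\sum_kZ_k'\le\frac\theta2\sum_k2^{-k}v_k^2+\frac1\theta\sum_k2^k\big[\ell_k(A_k)+\ell_{k+1}(A_{k+1})+\Theta_k\big].$$

So $\mathbb E\max_A\sum_kZ_k'\le Cn(\theta N+\theta^{-1}\sqrt N)$. Take $\theta=N^{-1/4}$. □

We turn to the exact constant. Let $B$ be a two-sided Brownian motion independent of the $\xi_i$. For $n$ a power of 2, put

$$M_n=n^{-1/2}\sup_{0\le t_1\le\dots\le t_n\le1}\sum_{i=1}^n\xi_iB(t_i),\qquad\phi(n)=\mathbb EM_n.$$

Restricting to $t_{2i-1}=t_{2i}$ shows that $\phi(n)\le\phi(2n)$.

**LEMMA 2.4.** *For $n\ge2$ we have $\phi(n)\le C(\ln n)^{3/4}$ and $\mathbb Ee^{c|M_n-\phi(n)|}\le C$. Also, $\mathbb E(M_n\mid B)$ is a 2-Lipschitz functional of $B$.*

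PROOF. Rounding the $t_i$ to multiples of $n^{-2}$ changes $M_n$ by a variable of bounded mean. The first claim then follows from Lemma 2.3, applied to an $n\times n^2$ array of ones padded with zeros.

For a shift $g$ with $g(0)=0$,

$$\Big|\sum_i\xi_ig(t_i)\Big|=\Big|\int_0^1g'(t)\sum_{i:\,t_i\ge t}\xi_i\,dt\Big|\le\|g'\|_2\max_k\Big|\sum_{i\ge k}\xi_i\Big|.$$

Doob's inequality gives the Lipschitz claim. Given $B$, the variable $M_n$ is Lipschitz in $\xi$ with constant $\sup_{[0,1]}|B|$, and this constant has Gaussian tails. Two applications of concentration give the exponential moment. □

In Lemmas 2.5–2.8, $L$ is a large power of 2, and

$$T=\ln L,\qquad K=\lceil T^6\rceil,\qquad\eta=T^{-1.05}.$$

A *path* is a sequence $0=y_0\le\dots\le y_L=1$ of multiples of $1/(LK)$. The number of paths is at most $(e(K+1))^L\le e^{CL\ln T}$. The *slopes* of a path are $p_r=L(y_r-y_{r-1})$. Put

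$$H(y)=\frac1{2L}\sum_r(\sqrt{p_r}-1)^2=1-\frac1L\sum_r\sqrt{p_r}.$$

With independent $N(0,1/L)$ variables $\zeta_r$, independent of $B$, define

$$Z^B(y)=\sum_{r=1}^L\zeta_rB(y_{r-1}),\qquad Z^W(y)=L^{-1/2}\sum_{r=1}^{L-1}W_r(y_r-r/L),$$

$$\Psi(\lambda)=\mathbb E\max_y\,[Z^B(y)-\lambda H(y)].$$

Since $\|\max_y|Z^B(y)|\|_2\le C\sqrt L$, events of probability $O(L^{-2})$ are negligible when computing $\Psi(\lambda)$ for $0\le\lambda\le T^3$.

The next lemma separates coarse from fine scales. Binning and counting of this kind go back to Leighton and Shor (1989), and are also central in Otto, Palmieri and Wagner (2025).

**LEMMA 2.5.** *If $\Lambda=\phi(n)\le T^3$, then*

$$\Psi(\Lambda+CT)-C\ln T\le\phi(nL)-\phi(n)\le\Psi(\Lambda-CT)+C\ln T.$$

PROOF. Divide the $nL$ indices into $L$ consecutive blocks of length $n$. Let $\zeta_r$ be $(nL)^{-1/2}$ times the sum of the $\xi_i$ in block $r$. For $u\le v$ put

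$$m_r(u,v)=(nL)^{-1/2}\sup\sum_{i\in\text{block }r}\xi_i\,(B(t_i)-B(u)),$$

the supremum being over nondecreasing $t_i\in[u,v]$. This variable is distributed as $((v-u)/L)^{1/2}M_n$.

Put $\chi_r(u,v)=|(L/(v-u))^{1/2}m_r(u,v)-\Lambda|$, and $\chi_r(u,u)=0$. Let $\chi^*$ be the maximum of these variables over $r$ and all grid points $u,v\in[0,1]$. By Lemma 2.4, $\mathbb E(\chi^*-CT)^+\le C$.

Set $M'=\max_y[Z^B(y)+\sum_rm_r(y_{r-1},y_r)]$. Clearly $M'\le M_{nL}$. Conversely, given $(t_i)$, let $y_r$, $1\le r<L$, be the last value in block $r$ rounded down to the grid. In block $r$ write

$$B(t_i)=B(t_i\wedge y_r)+[B(t_i\vee y_r)-B(y_r)].$$

The first terms are admissible for $M'$. The brackets contribute at most $m_r(y_r,y_r+1/(LK))$ for $r<L$, and nothing for $r=L$. Hence $M_{nL}\le M'+(\Lambda+\chi^*)K^{-1/2}$, and the last term has bounded mean.

Write $\chi_r=\chi_r(y_{r-1},y_r)$. Since $\sqrt p\le2(\sqrt p-1)^2$ for $p\ge4$,

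$$\Big|\sum_rm_r(y_{r-1},y_r)-\Lambda(1-H(y))\Big|\le\frac1L\sum_r\sqrt{p_r}\,\chi_r\le\frac2L\sum_r\chi_r+4\chi^*H(y).$$

For a fixed path the $\chi_r$ are independent, because they involve disjoint blocks of $\xi$ and disjoint increments of $B$. Lemma 2.4 and the count of paths therefore give $\mathbb E\max_yL^{-1}\sum_r\chi_r\le C\ln T$. As $H\le1$, the assertion follows. □

We next remove all slopes which are not very close to 1, by a Calderón–Zygmund stopping argument. Let $\mathcal Y$ be the set of paths with $|p_r-1|\le2\eta$ for all $r$. For a dyadic block $I$ of steps, let $|I|$ be its number of steps divided by $L$. Let $p_I$ be its mean slope, and $H_I(y)$ its share of $H(y)$.

Given $y$, *select* the maximal dyadic blocks $I$ having a half $I'$ with $|p_{I'}-1|>\eta$. By maximality, $|p_I-1|\le\eta$. Convexity of $(\sqrt p-1)^2$ gives $H_I(y)\ge c\eta^2|I|$.

Obtain $\hat y$ by replacing $y$ on each selected block with its chord, rounded down to the grid. Then

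$$\hat y\in\mathcal Y,\qquad H(\hat y)\le H(y)+C/K.\tag{2.2}$$

**LEMMA 2.6.** *Outside an event of probability $O(L^{-2})$,*

$$Z^B(y)-Z^B(\hat y)\le CT^{2.85}H(y)$$

*for all paths $y$. The same holds for $Z^W$ and all paths with slopes at most 2.*

PROOF. The difference is a sum of terms $\Delta_I(y)$, one for each selected block. Fix a block $I$ and end values $u,v$ with $|(v-u)/|I|-1|\le\eta$. There are at most $L^4$ such triples. Let $\Delta_I(y)$ denote the difference on $I$ between $y$ and the rounded chord.

For $Z^B$ we condition on $B$. Outside an event of probability $O(L^{-2})$, the following two bounds hold. First, $(B(s)-B(t))^2\le CT|s-t|$ for all grid points in $[0,1]$. Second, for all triples,

$$\mathbb E\big(\max_y\Delta_I(y)\mid B\big)\le CT^{3/4}|I|.\tag{2.3}$$

Indeed, the left-hand side is at most $(|I|(v-u))^{1/2}$ times a copy of $\mathbb E(M_{L|I|}\mid B)$. By Lemma 2.4 and concentration, all these copies are at most $CT^{3/4}+C\sqrt T$.

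For $Z^W$, the analogue of (2.3) follows from (O2) and Brownian scaling. This is because $L$ times the deviation of $y$ from its chord has increments bounded by 2.

Now restrict to paths with $H_I(y)\le\tau|I|$, where $\tau\in[c\eta^2,2]$ is a power of 2. The value $\tau=2$ covers all paths with the given end values. By Cauchy–Schwarz, $L^{-1}\sum_{r\in I}|p_r-1|\le C\sqrt\tau|I|$. So $y$ stays within $C\sqrt\tau|I|$ of the rounded chord. For either process, $\Delta_I(y)$ thus has (conditional) variance at most $CT\sqrt\tau|I|^2$.

By concentration, outside an event of probability $O(L^{-2})$ and for all triples and all $\tau$,

$$\max_{H_I(y)\le\tau|I|}\Delta_I(y)\le C(T^{3/4}+T\tau^{1/4})|I|.$$

For a selected block choose $\tau$ comparable to $H_I(y)/|I|$. Then

$$\Delta_I(y)\le C(T^{3/4}\eta^{-2}+T\eta^{-3/2})H_I(y)\le CT^{2.85}H_I(y).$$

Sum over $I$. □

Given $B$, the variances of the increments of $Z^B$ and $Z^W$ are

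$$d_B^2(y,y')=\frac1L\sum_r(B(y_r)-B(y_r'))^2,\qquad d^2(y,y')=\frac1L\sum_r|y_r-y_r'|.$$

On $\mathcal Y$ these nearly agree. This is the reason why a Gaussian constant governs our chaos.

**LEMMA 2.7.** *There are $\varepsilon_L\to0$ such that, outside an event of probability $O(L^{-2})$,*

$$|d_B^2(y,y')-d^2(y,y')|\le\varepsilon_L\big(d^2(y,y')+1/L\big)\qquad\text{for all }y,y'\in\mathcal Y.$$

PROOF. Put $\theta=2T^{1.01}\eta$, so that $\theta\to0$. For grid points $u,u'\in[0,1]$ let

$$w=|u-u'|\vee L^{-1},\qquad m=\lceil T^{1.01}Lw\rceil.$$

Write $\omega(x)=\sup_{|t|\le\theta w}|B(x+t)-B(x)|$ and consider

$$N_1^2=\sum_{0\le s<m}\big(B(u+s/L)-B(u'+s/L)\big)^2,\qquad N_2^2=\sum_{0\le s<m}\omega(u+s/L)^2.$$

We have $\mathbb EN_1^2=m|u-u'|$ and $\mathbb EN_2^2\le Cm\theta w$. Each term depends on the increments of $B$ over an interval of length at most $2w$, and each point lies in at most $3Lw$ of these intervals. By Cauchy–Schwarz, $N_1$ and $N_2$ are therefore Lipschitz in $B$ with constant $C\sqrt L\,w$.

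There are at most $L^3$ pairs $(u,u')$, and $TLw^2\le T^{-0.01}mw$. Concentration thus yields $\delta_L\to0$ such that, outside an event of probability $O(L^{-2})$, for all pairs,

$$\big|N_1-(m|u-u'|)^{1/2}\big|+N_2\le\delta_L(mw)^{1/2}.\tag{2.4}$$

Take $y,y'\in\mathcal Y$ and continue both by $r/L$ for $r>L$. Cover $\{0,\dots,L-1\}$ by consecutive windows as follows. A window $J$ starting at $r$ has the length $m$ which belongs to $u=y_r$, $u'=y_r'$. Since $|y_r-y_r'|\le4\eta(L-r)/L$, a window can overshoot only if $w=1/L$. So the windows contain at most $2L$ indices in total.

Within a window, $|y_{r+s}-u-s/L|\le\theta w$, and similarly for $y'$. Apply (2.4) to $(u,u')$ and to $(u',u)$. The triangle inequality gives

$$\Big|\Big(\sum_{s\in J}(B(y_s)-B(y_s'))^2\Big)^{1/2}-\Big(\sum_{s\in J}|y_s-y_s'|\Big)^{1/2}\Big|\le C(\delta_L+\sqrt\theta)(mw)^{1/2}.$$

Furthermore, $mw\le\sum_{s\in J}(2|y_s-y_s'|+1/L)$. The triangle inequality over the windows now gives

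$$|d_B-d|\le C(\delta_L+\sqrt\theta)(d^2+1/L)^{1/2},$$

which implies the lemma. □

**LEMMA 2.8.** *If $L\to\infty$ and $\lambda/T^{2.9}\to1$, then $\Psi(\lambda)\sim\alpha T(\lambda/4)^{-1/3}$.*

PROOF. The asserted value has order $T^{1/30}$, so errors $O(\ln T)$ are negligible.

For real sequences with $y_0=0$ and $y_L=1$ put $H_0(y)=(8L)^{-1}\sum_r(p_r-1)^2$. Substitute $y_r-r/L=(\lambda/4)^{-2/3}g_r/L$. By Brownian scaling, $Z^W-\lambda H_0$ has the law of $(\lambda/4)^{-1/3}L^{-1}(W-D)$. Hence (O1) gives

$$\frac{\sup\,[Z^W-\lambda H_0]}{\alpha T(\lambda/4)^{-1/3}}\to1\quad\text{in mean}.\tag{2.5}$$

The same holds when $\lambda$ is multiplied by a constant. Note that $H=(1+o(1))H_0$ uniformly over sequences whose slopes tend uniformly to 1.

Attach independent $N(0,1/L)$ variables to the elements of $\mathcal Y$. Their maximum has mean at most $C\sqrt{\ln T}$. Adding them to one process or the other absorbs the term $\varepsilon_L/L$ in Lemma 2.7. The Sudakov–Fernique inequality, applied conditionally on $B$, then gives for $\lambda'\sim\lambda$

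$$\begin{aligned}
\mathbb E\max_{\mathcal Y}\big[\sqrt{1-\varepsilon_L}\,Z^W-\lambda'H\big]-C\ln T&\le\mathbb E\max_{\mathcal Y}\,[Z^B-\lambda'H]\\
&\le\mathbb E\max_{\mathcal Y}\big[\sqrt{1+\varepsilon_L}\,Z^W-\lambda'H\big]+C\ln T.
\end{aligned}\tag{2.6}$$

For the upper bound, Lemma 2.6 and (2.2) give

$$\Psi(\lambda)\le\mathbb E\max_{\mathcal Y}\,[Z^B-(\lambda-CT^{2.85})H]+C.$$

Now apply (2.6) and (2.5).

For the lower bound, fix $\beta>1$ and let $y^*$ maximize $Z^W-\beta\lambda H_0$ over real sequences. By (O3), its slopes are uniformly $1+O_{\mathbb P}(\lambda^{-2/3}T^{11/6})=1+O_{\mathbb P}(T^{-1/10})$. Round $y^*$ down to the grid. With probability tending to 1 this gives a path $y$ with slopes at most 2.

The rounding changes $Z^W$ by $O_{\mathbb P}(\sqrt{T/K})$ and $\lambda H$ by $O(\lambda/K)$. By Lemma 2.6 and (2.2), with probability tending to 1,

$$Z^W(\hat y)-\lambda(1-\varepsilon_L)^{-1/2}H(\hat y)\ge Z^W(y^*)-\beta\lambda H_0(y^*)-1.$$

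The maximum on the left of (2.6) is nonnegative, as the path $y_r=r/L$ shows. So (2.5) and (2.6) yield

$$\liminf\frac{\Psi(\lambda)}{\alpha T(\lambda/4)^{-1/3}}\ge\beta^{-1/3}.$$

Let $\beta\downarrow1$. □

**LEMMA 2.9.** *Along powers of 2, $M_n/(\ln n)^{3/4}\to\kappa$ in probability.*

PROOF. We have $\phi(L)\ge\Psi(T^{2.9})$, so $\phi\to\infty$ by Lemma 2.8. Given a large $n$, choose the power $L$ of 2 for which $\ln L$ is nearest to $\phi(n)^{1/2.9}$. Lemmas 2.5 and 2.8 give

$$\phi(nL)-\phi(n)\sim\alpha(\phi(n)/4)^{-1/3}\ln L.$$

This is $o(\phi(n))$, and hence

$$\phi(nL)^{4/3}-\phi(n)^{4/3}\sim\tfrac43\,4^{1/3}\alpha\ln L=\kappa^{4/3}\ln L.$$

Iterating $n\mapsto nL$ gives $\phi(n)^{4/3}\sim\kappa^{4/3}\ln n$ along the resulting sequence. By Lemma 2.4, $\ln L=o(\ln n)$. Monotonicity of $\phi$ therefore extends the relation to all powers of 2. Finally, $M_n-\phi(n)$ is bounded in probability. □

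We now return to the data. Put $c_n=n(\ln n)^{3/4}$. A rectangle $Q=I\times J\subset(0,1]^2$, with sides open on the left and closed on the right, is called *admissible* in the two-sample case always, and in the one-sample case if $I\cap J=\emptyset$.

**LEMMA 2.10.** *In the setting of Theorem 1.1 let $h=1$, and let $Q$ be admissible. For either sign,*

$$c_n^{-1}\sup_A\,\pm R_n(A\cap Q)\to\kappa|Q|^{1/2}\quad\text{in probability}.$$

PROOF. Let $F_n,G_n$ be the empirical distribution functions, and put $\mu_n=n(F_n-F)$, $\nu_n=n(G_n-G)$. Write $J=(v_0,v_1]$. Up to diagonal terms, which are uniformly $O(n)$, $R_n(A\cap Q)$ equals

$$\Sigma(f)=\int_I[\nu_n(f(x))-\nu_n(v_0)]\,\mu_n(dx).$$

Here $f:I\to[v_0,v_1]$ is the nonincreasing step function describing the boundary of $A$.

Let $v_n$ be the supremum of the sums of squared increments of $\nu_n$ over nonoverlapping intervals. By Qian (1998), $v_n=O_{\mathbb P}(n\ln\ln n)$.

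Divide $I$ into $2^k$ equal intervals $I'$. Let $f_k$ take on each the value of $f$ at its right endpoint. By monotonicity and Cauchy–Schwarz,

$$|\Sigma(f_k)-\Sigma(f_{k-1})|\le\Big(v_n\sum_{I'}\mu_n(I')^2\Big)^{1/2},\qquad|\Sigma(f)-\Sigma(f_k)|\le\Big(v_n\sum_{I'}|\mu_n|(I')^2\Big)^{1/2}.$$

The first sum has mean at most $n$. If $2^k\ge n$, the second has mean at most $Cn$. Let $m$ be the largest power of 2 below $n/(\ln n)^4$. Passing through $O(\ln\ln n)$ levels, we may restrict to functions constant on $m$ equal intervals, with a uniform error $O_{\mathbb P}(n(\ln\ln n)^{3/2})$.

By Komlós, Major and Tusnády (1975), $\mu_n$ and $\nu_n$ can be uniformly approximated by $\sqrt n$ times Brownian bridges, with error $O_{\mathbb P}(\ln n)$. The two bridges coincide in the one-sample case and are independent in the two-sample case.

Replace $\mu_n$ first. Summation by parts bounds the error by $O_{\mathbb P}(\ln n\sqrt{mv_n})$. Replacing $\nu_n$ then costs $O_{\mathbb P}(\ln n\sqrt{mn})$. Both errors are $o_{\mathbb P}(n)$.

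Next write each bridge as a Brownian motion minus a linear function. Since $f$ is monotone, the linear parts contribute $O_{\mathbb P}(n)$, again by summation by parts. By admissibility, the remaining Brownian increments over $I$ and over $J$ are independent. So the resulting supremum has, for either sign, the law of $n|Q|^{1/2}M_m$. Apply Lemma 2.9. □

PROOF OF THEOREM 1.2. Let $\delta_i$ be independent fair $0$–$1$ variables. Then

$$R_n(A)=4\,\mathbb E_\delta\sum_{i,j}\delta_i(1-\delta_j)k_A(X_i,Y_j).$$

Given $\delta$, the $X$'s and the $Y$'s occurring in this sum are independent. Symmetrize in each group, and pass from signs to normal variables by Jensen's inequality. This gives

$$\mathbb ES_n\le C\,\mathbb E\sup_A\Big|\sum_{i,j}\delta_i(1-\delta_j)\,\xi_i\xi_j'\,h_A(X_i,Y_j)\Big|.$$

Condition on $\delta$ and the data, and order the $X$'s and the $Y$'s separately. Each $A$ then induces a lower layer of cells. Apply Lemma 2.3 with $a_i=a(X_i)$ and $b_j=b(Y_j)$, followed by Cauchy–Schwarz. □

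PROOF OF THEOREM 1.3. Let $\Delta_l$ be the supremum over $A$ of the modulus of the sum of those terms of $R_n(A)$ which involve the index $l$. We claim that

$$\|\Delta_l\|_p\le C_p\sqrt n\,\|h\|_p.\tag{2.7}$$

Put

$$\psi(x)=\sup_v\Big|\sum_{j\ne l}\Big[h(x,Y_j)1_{\{Y_j\le v\}}-\int_{(-\infty,v]}h(x,y)\,G(dy)\Big]\Big|.$$

Symmetrization and the inequalities of Lévy and Khintchine give $\|\psi(x)\|_p\le C_p\sqrt n\,\|h(x,\cdot)\|_p$. Sections of lower layers are half-lines, so

$$\sup_A\Big|\sum_{j\ne l}k_A(X_l,Y_j)\Big|\le\psi(X_l)+\int\psi\,dF.$$

Here $X_l$ is independent of $\psi$. The terms involving $Y_l$ are treated alike, and (2.7) follows.

Deleting the index $l$ changes $S_n$ by at most $\Delta_l$ and leaves a variable independent of $(X_l,Y_l)$. Thus the $l$th difference of the Doob martingale of $S_n$ has $p$th norm at most $2\|\Delta_l\|_p$. The inequalities of Burkholder and Minkowski complete the proof. □

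PROOF OF THEOREM 1.1. Assume first that $h$ is continuous. For every rectangle $Q$, Theorems 1.2 and 1.3 give

$$c_n^{-1}S_n(h1_Q)\le C\sup_Q|h|\,|Q|^{1/2}+o_{\mathbb P}(1).\tag{2.8}$$

Apply this to $h-h(z)$, where $z\in Q$, and use Lemma 2.10. For admissible $Q$ we get

$$\Big|c_n^{-1}\sup_A\pm R_n(A\cap Q)-\kappa|h(z)|\,|Q|^{1/2}\Big|\le C\operatorname{osc}(h,Q)\,|Q|^{1/2}+o_{\mathbb P}(1).\tag{2.9}$$

Fix an integer $q$ and numbers $1\ge y_0\ge\dots\ge y_q\ge0$. Let $f$ interpolate the points $(r/q,y_r)$ linearly, and put

$$I_r=((r-1)/q,r/q],\qquad Q_r=I_r\times(y_r,y_{r-1}],\qquad P_r=I_r\times[0,y_r].$$

Then $|Q_r|^{1/2}=\int_{I_r}|f'|^{1/2}$, and these numbers sum to at most 1. At most $q^{1/2}$ of the rectangles are higher than $q^{-1/2}$, and they contribute at most $q^{-1/4}$ to this sum. At most one $Q_r$ is not admissible, and it contributes at most $q^{-1/2}$.

Uniform continuity of $h$, (2.8) and (2.9) now give

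$$\Big|c_n^{-1}\sum_r\sup_A\pm R_n(A\cap Q_r)-\kappa\int_0^1|h(x,f(x))|\,|f'(x)|^{1/2}dx\Big|\le\epsilon_q+o_{\mathbb P}(1),\tag{2.10}$$

where $\epsilon_q\to0$ does not depend on the $y_r$. Also, $R_n(P_r)=O_{\mathbb P}(n)$.

For the lower bound, choose lower layers $A_r$ separately for each $r$. The union of all $P_r$ and $A_r\cap Q_r$ is, up to the boundary of the square, the trace of a lower layer. Hence

$$S_n\ge\sum_r\sup_AR_n(A\cap Q_r)-O_{\mathbb P}(n).$$

Let the $y_r$ be the values of any competitor in $\mathcal J(h)$, use (2.10), and let $q\to\infty$. This gives $S_n/c_n\ge\kappa\mathcal J(h)-o_{\mathbb P}(1)$.

For the upper bound, let $A$ be a finite union of quadrants. Let $y_r$ be its height in the square at $r/q$, rounded down to a multiple of $q^{-2}$. Put $Q_r'=I_r\times(y_{r-1},(y_{r-1}+q^{-2})\wedge1]$. Then

$$R_n(A)=\sum_r\big[R_n(P_r)+R_n(A\cap Q_r)+R_n(A\cap Q_r')\big].$$

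Only finitely many sequences $(y_r)$ occur, and $\sum_r|Q_r'|^{1/2}\le q^{-1/2}$. So (2.8) and (2.10) give $S_n/c_n\le\kappa\mathcal J(h)+o_{\mathbb P}(1)$ after letting $q\to\infty$.

By Theorem 1.3, convergence in probability implies

$$\mathbb ES_n/c_n\to\kappa\mathcal J(h).\tag{2.11}$$

For $h=abh_0$, approximate $a$ and $b$ in $\mathcal L_2$ by continuous functions. Both $\mathbb ES_n$ and $\mathcal J$ are seminorms in $h$. Theorem 1.2 and (1.1) therefore extend (2.11) to such $h$. Theorem 1.3 then gives convergence in quadratic mean.

It remains to prove almost sure convergence. Fix $\beta>1$ and put $N=\lfloor\beta^k\rfloor$, $N'=\lfloor\beta^{k+1}\rfloor$. Each $R_n(A)$ is a martingale in $n$, so $S_n$ is a submartingale. By Doob's inequality and Theorem 1.3,

$$\Big\|\max_{n\le N'}(S_n-\mathbb ES_{N'})^+\Big\|_2=O(N).$$

From the countable class of finite unions of rational quadrants, choose $A^*$ as a function of the first $N$ pairs such that $|R_N(A^*)|\ge S_N-1$. Then $R_n(A^*)-R_N(A^*)$, $n\ge N$, is a martingale. By (2.7), its increments up to time $N'$ have second moments $O(N)$. Since $S_n\ge|R_n(A^*)|$, Doob's inequality and Theorem 1.3 give

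$$\Big\|\max_{N\le n\le N'}(\mathbb ES_N-S_n)^+\Big\|_2=O(N).$$

After division by $c_N$, both maxima have second moments $O(k^{-3/2})$, which are summable. So both tend to zero almost surely. By (2.11), all limit points of $S_n/c_n$ lie almost surely between $\kappa\mathcal J(h)/\beta$ and $\beta\kappa\mathcal J(h)$. Let $\beta\downarrow1$. □
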